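\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The optimal condition number of linear priors for generalized phase retrieval over compact groups}
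\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In generalized phase retrieval over a compact group, a signal is a tuple of matrices and the data are their Gram matrices. Amir, Bendory, Dym and Edidin proved that the square root of the data is bi-Lipschitz on a generic subspace of dimension less than half the effective dimension, and asked for the size of the lower Lipschitz constant. We show how far their result can be improved. On \emph{every} subspace of dimension $M\ge2$ in an $N$-dimensional representation with multiplicities at most $R$, this constant is at most the positive part of $1-2M/N+4(R/N)^{1/3}$. Random subspaces attain the bound asymptotically when both $R$ and the sum of the squared dimensions of the distinct irreducible constituents are $o(N)$. In that regime, if $M/N\to\delta\in(0,1/2)$, the best condition number of a linear prior tends to $\sqrt2/(1-2\delta)$. For the cryo-EM model with bandlimit $L$, $R\ge 2L+1$ radial samples and $2R\le M\le N/2$, we also determine, up to absolute factors, how close the lower Lipschitz constant can be to one. There, random priors are optimal in order exactly when $M\gtrsim L^3$.
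\end{abstract}

\section{Introduction}

\textbf{Phase retrieval over compact groups.}
Consider a signal in a real representation $V=\bigoplus_{\ell}V_\ell^{\oplus R_\ell}$ of a compact group, where the $V_\ell$ are distinct irreducible representations of dimensions $N_\ell$. In coordinates, the signal is a tuple $X=(X_\ell)$ of $N_\ell\times R_\ell$ matrices. The generalized phase retrieval problem asks for $X$ given the Gram matrices $X^TX=(X_\ell^TX_\ell)$. These matrices arise as the second moment in multi-reference alignment and in cryo-electron microscopy (cryo-EM)~\cite{Kam,BE}. They do not change when each $X_\ell$ is multiplied on the left by an orthogonal matrix, so recovery requires a prior.

\textbf{Stability under a linear prior.}
Let $K$ be the dimension of the set of all tuples $X^TX$. On a generic subspace of dimension $M<K/2$, the second moment determines the signal up to sign~\cite{BDES}. Amir, Bendory, Dym and Edidin~\cite{ABDE} proved that $X\mapsto\sqrt{X^TX}$ is then also bi-Lipschitz. The upper Lipschitz constant is at most $\sqrt2$. The lower constant comes from a compactness argument, and estimating it for random subspaces is posed as a problem in~\cite[Section 6]{ABDE}.

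\textbf{The limits of stability.}
An estimate for random subspaces would leave open whether a carefully designed prior can do much better. We treat both questions. We prove an obstruction that holds for every linear prior in every representation, and we show that random priors reach it when there are many rows and the multiplicities are large. Put
\begin{equation}\label{eq:parameters}
N=\dim V=\sum_\ell N_\ell R_\ell,\qquad R=\max_\ell R_\ell,\qquad D=\sum_\ell N_\ell^2 .
\end{equation}

\begin{theorem}[Main result, informal]\label{thm:informal}
Suppose that $R/N\to0$, $D/N\to0$ and $M/N\to\delta\in(0,1/2)$. Among all linear priors of dimension $M$, the largest lower Lipschitz constant tends to $1-2\delta$, and the smallest ratio of the upper to the lower constant tends to $\sqrt2/(1-2\delta)$. A uniformly random subspace achieves both limits in probability.
\end{theorem}

In this regime $K/N\to1$. The best lower Lipschitz constant is therefore asymptotic to $(K-2M)/K$, the relative slack in the hypothesis $2M<K$ of~\cite{ABDE}. Neither $R/N\to0$ nor $D/N\to0$ can be omitted. In particular, for cryo-EM with $R=2L+1$ and $2R\le M\le N/2$, the best constant is $1-\Theta(\sqrt{M/N})$, while the expected constant of a random prior stays bounded away from one.

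\paragraph{Related literature.}
Quantitative stability for frames was studied in~\cite{BCMN,BW,EM}. The closest result to ours is that of Xia, Xu and Xu~\cite{XXX}. They showed that every real frame has condition number at least $\sqrt{\pi/(\pi-2)}$, and that Gaussian frames approach this value as the redundancy tends to infinity. Analogues for intensity measurements and positive semidefinite matrix sensing appear in~\cite{PHH,SX}. Those universal constants do not depend on the redundancy, whereas Theorem~\ref{thm:informal} gives the optimum at each fixed redundancy $N/M>2$. Recent work at the injectivity threshold~\cite{WHY} concerns random frames. We know of no earlier sharp estimate for the lower constant in~\cite{ABDE}.

Several of our tools have precedents. Testing stability on orthogonal pairs is a known device; see~\cite{NPSY} and its references. The principle behind Section~\ref{sec:pairs} is that $X^TX$ separates the points of a subspace well precisely when $XX^T$ is nearly constant on its unit sphere. This is the weak decoupling duality of Hayden and Winter~\cite{HW}, of which we need a version with sharp constants. Random subspaces were used for the related task of quantum identification in~\cite{Winter}. Proposition~\ref{prop:half} is a bound of Alon--Boppana type. It has rank-one relatives in~\cite{MSS,HZG}, and its proof combines resolvent updates, as in~\cite{BSS}, with Russo's formula~\cite{Russo}. The sharp estimate for random priors uses a theorem of Bandeira, Boedihardjo and van Handel~\cite{BBvH}.

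\paragraph{Organization of the paper.}
Section~\ref{sec:background} fixes notation and recalls the known stability results. Section~\ref{sec:main} states our theorems and their consequences, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:cryo} treats cryo-EM, and Section~\ref{sec:outlook} lists open questions.

\section{The second moment and its stability}\label{sec:background}

\subsection{The ambiguity group and its span}
Let $V=\prod_{\ell}\R^{N_\ell\times R_\ell}$. We regard $X\in V$ as a block diagonal matrix with $n=\sum_\ell N_\ell$ rows, and write $|X|=\sqrt{X^TX}$. The Frobenius, operator and nuclear norms are $\norm{\cdot}$, $\norm{\cdot}_\op$ and $\norm{\cdot}_*$. The fibers of $X\mapsto|X|$ are the orbits of $H=\prod_\ell \mathrm{O}(N_\ell)$. The linear span of $H$ is the algebra
\[
\A=\prod_\ell\R^{N_\ell\times N_\ell},
\]
which has dimension $D$ and acts on $V$ by left multiplication. The effective dimension $K$ is $N$ minus the largest dimension of an $H$-orbit, so $N-D/2\le K\le N$.

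\subsection{The stability theorem}
As in~\cite{ABDE}, set
\[
d_\sigma(X,Y)=\min\{\norm{X-Y},\norm{X+Y}\},\qquad d_H(X,Y)=\min_{h\in H}\norm{X-hY}.
\]
For all $X,Y\in V$ one has~\cite{AY,Derksen}
\begin{equation}\label{eq:derksen}
d_H(X,Y)\le\norm{\,|X|-|Y|\,}\le\sqrt2\,d_H(X,Y)\le\sqrt2\,d_\sigma(X,Y).
\end{equation}

\begin{theorem}[Stability of linear priors~\cite{ABDE}]
If $2M<K$, then for a generic $M$-dimensional subspace $\M\subset V$ there is $c>0$ such that $d_H\ge c\,d_\sigma$ on $\M$.
\end{theorem}

\section{Main results}\label{sec:main}

\subsection{Problem formulation}
Throughout, $\M\subset V$ is a subspace of dimension $M\ge2$. A \emph{random subspace} is drawn from the rotation invariant distribution, so it is the span of $M$ independent standard Gaussian vectors.

\begin{definition}[Lipschitz constants]
Let $C_1(\M)$ and $C_2(\M)$ be the best constants in
\[
C_1\,d_\sigma(X,Y)\le\norm{\,|X|-|Y|\,}\le C_2\,d_\sigma(X,Y),\qquad X,Y\in\M.
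\]
The \emph{condition number} is $\cond(\M)=C_2(\M)/C_1(\M)$. We write $C_H(\M)$ for the largest $c$ such that $d_H\ge c\,d_\sigma$ on $\M$.
\end{definition}

A bound that holds for all priors cannot depend on $M/N$ alone in the way Theorem~\ref{thm:informal} suggests.

\begin{example}[A single row]\label{ex:row}
Let $V=\R^{2\times R}$ with $R\ge2$, and let $\M$ consist of the matrices whose second row is zero. Then $M=N/2$ and $D/N=2/R$. Nevertheless $C_1(\M)=1$, as Lemma~\ref{lem:pairs} below shows at once.
\end{example}

\subsection{Main result}
The first theorem shows that such examples require one row to carry a fixed fraction of the dimension. Write $t_+=\max\{t,0\}$, and recall $N,R,D$ from~\eqref{eq:parameters}.

\begin{theorem}[Every prior]\label{thm:universal}
For every $V$ and every subspace $\M\subset V$ of dimension $M\ge2$,
\[
C_1(\M)\le\left(1-\frac{2M}{N}+4\Big(\frac RN\Big)^{1/3}\right)_+ .
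\]
If $M>D$, then $C_2(\M)=\sqrt2$.
\end{theorem}

\begin{theorem}[Random priors]\label{thm:random}
There are absolute constants $C_0,c_0>0$ such that the following hold for every $V$ and a random subspace $\M$ of dimension $M\ge2$.
\begin{enumerate}
\item[(i)] If $0<\eta\le1/2$ and $\eta^2N\ge C_0\big(\sqrt N\log^{3/2}(4N)+D\log(1/\eta)\big)$, then with probability at least $1-e^{-c_0\eta^2N}$,
\[
C_1(\M)\ge1-\frac{2M}{N}-12\eta .
\]
\item[(ii)] With probability at least $1-e^{-(M+D)}$, we have $C_1(\M)\ge1-C_0(M+D)/N$.
\end{enumerate}
\end{theorem}

\subsection{Implications}

\paragraph{Optimal linear priors.}
The two theorems match to leading order, and their proofs also determine the best constant for the orbit metric.

\begin{corollary}[Optimal constants]\label{cor:optimal}
Consider a sequence of spaces $V$ and dimensions $M$ with $R/N\to0$, $D/N\to0$ and $M/N\to\delta\in(0,1/2)$. Taking extrema over all $M$-dimensional subspaces,
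\[
\sup_\M C_1(\M)\to1-2\delta,\qquad
\inf_\M\cond(\M)\to\frac{\sqrt2}{1-2\delta},\qquad
\sup_\M C_H(\M)\to\sqrt{1-\delta}-\sqrt\delta .
\]
For a random subspace, $C_1$, $\cond$ and $C_H$ converge in probability to the same limits.
\end{corollary}

\paragraph{Sparsity.}
The $M$-sparse vectors in any basis contain an $M$-dimensional subspace. The conclusions of Theorem~\ref{thm:universal} therefore hold for sparse priors too, however the basis is chosen.

\paragraph{Noise amplification.}
Suppose that $|X|$ is observed with an arbitrary error of norm at most $\epsilon$. Scale a nearly extremal pair so that $\norm{\,|X|-|Y|\,}=2\epsilon$. The observation $(|X|+|Y|)/2$ is then consistent with both signals. Hence every estimator has worst-case $d_\sigma$-error at least $\epsilon/C_1(\M)$, and Theorem~\ref{thm:universal} limits all recovery algorithms.

\section{Proofs of Theorem~\ref{thm:universal} and Theorem~\ref{thm:random}}\label{sec:proofs}

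\subsection{Reduction to orthonormal pairs}\label{sec:pairs}
We bound the Lipschitz constants by two parameters of the action of $\A$. With $(X,Y)$ ranging over orthonormal pairs in $\M$, put
\[
\rho=\max_{(X,Y)}\ \max_{a\in\A,\ \norm a_\op\le1}\ip{X}{aY},
\qquad
\lambda=\inf_{(X,Y)}\dist(X,\A Y).
\]
Both lie in $[0,1]$. Let $P_Y$ be the orthogonal projection onto the row space of $Y$. Then $\A Y=\{X\in V:XP_Y=X\}$, so $\dist(X,\A Y)=\norm{X(I-P_Y)}$.

\begin{lemma}\label{lem:pairs}
We have
\[
\lambda\le C_1(\M)\le\sqrt{1-\rho^2},\qquad 1-\sqrt{1-\lambda^2}\le C_H(\M)^2\le1-\rho .
\]
\end{lemma}

\begin{proof}
Write $x=|X|$ and $y=|Y|$. The maximum of $\ip X{aY}$ over contractions $a\in\A$ is attained in $H$ and equals $\norm{XY^T}_*=\norm{xy}_*$. Thus
\begin{equation}\label{eq:distances}
\begin{split}
d_H(X,Y)^2&=\norm X^2+\norm Y^2-2\norm{xy}_*,\\
\norm{x-y}^2&=\norm X^2+\norm Y^2-2\tr(xy).
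\end{split}
\end{equation}
For an orthonormal pair, $d_\sigma(X,Y)^2=2$, which gives $C_H^2\le1-\rho$. Apply H\"older's inequality for Schatten norms, with exponents $4,2,4$, to $xy=x^{1/2}(x^{1/2}y^{1/2})y^{1/2}$. Together with~\eqref{eq:distances}, it gives
\begin{equation}\label{eq:affinity}
\norm{xy}_*^2\le\tr(xy)\le1-C_1^2\qquad\text{for orthonormal pairs in }\M.
\end{equation}
(The first inequality is standard in quantum information~\cite{ANSV}.) Hence $C_1^2\le1-\rho^2$.

Now let $X,Y\in\M$ be arbitrary. If one of them is zero, the three distances coincide. Otherwise put
\[
c=\frac{|\ip XY|}{\norm X\norm Y},\qquad u=\sqrt{1-\lambda^2(1-c^2)}.
\]
Since $Y\in\A Y$, we may replace $X$ by its component orthogonal to $Y$ when computing $\dist(X,\A Y)$. This distance is therefore at least $\lambda\norm X\sqrt{1-c^2}$. So $\norm{XP_Y}\le u\norm X$, and symmetrically $\norm{YP_X}\le u\norm Y$. It follows that
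\[
\tr(xy)=\ip{xP_Y}{P_Xy}\le u^2\norm X\norm Y,\qquad
\norm{xy}_*=\norm{xP_Yy}_*\le u\norm X\norm Y .
\]
We have $1-u^2\ge\lambda^2(1-c)$. Since $u$ is convex in $c\in[0,1]$, we also have $1-u\ge(1-\sqrt{1-\lambda^2})(1-c)$. Both lower bounds follow by comparing~\eqref{eq:distances} with
\[
d_\sigma(X,Y)^2=(\norm X-\norm Y)^2+2\norm X\norm Y(1-c).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:spread}
If $\Pi\in\A$ is an orthogonal projection, then the spectrum of its compression to $\M$ lies in an interval of length $\rho$.
\end{lemma}

\begin{proof}
Let $U,U'\in\M$ be orthonormal eigenvectors of the compression for its largest and smallest eigenvalues. Put $X=(U+U')/\sqrt2$ and $Y=(U-U')/\sqrt2$. The difference of the two eigenvalues is $\ip X{(2\Pi-I)Y}\le\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}
The main step limits how well conditioned half of a decomposition of the identity can be.

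\begin{proposition}\label{prop:half}
Let $E_1,\dots,E_n$ be positive semidefinite $M\times M$ matrices with $\sum_iE_i=I$. Suppose that $\rank E_i\le r_i\le R$ for positive integers $r_i$ with $\sum_ir_i=N$. Write $E_T=\sum_{i\in T}E_i$. If $0<\alpha\le1/2$ and $E_T\succeq\alpha I$ for at least half of the sets $T\subset\{1,\dots,n\}$, then
\[
2\sqrt{\alpha(1-\alpha)}\le1-\frac{2M}N+4\Big(\frac RN\Big)^{1/3}.
\]
\end{proposition}

\begin{proof}
Let $\eta=(2R/N)^{1/3}$. Since $M\le N$, the right side exceeds $1$ when $\eta\ge1$, so assume $\eta<1$. Put $a=(1-\eta)\alpha$ and $\F=\{T:E_T\succeq\alpha I\}$. This family is closed under taking supersets. For $T\in\F$ we have $E_T-aI\succeq\eta E_T$, so
\begin{equation}\label{eq:resolvent}
0\prec B_T:=(E_T-aI)^{-1}\preceq\eta^{-1}E_T^{-1}.
\end{equation}
Taking the trace of $B_T(E_T-aI)=I$ gives
\begin{equation}\label{eq:trace}
M=(1-a)\sum_{i\in T}\tr(B_TE_i)-a\sum_{i\notin T}\tr(B_TE_i),\qquad T\in\F.
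\end{equation}

Let $T$ contain each index independently with probability $q$, and let $\mu(q)=\Pr(T\in\F)$. We integrate~\eqref{eq:trace} over the event $T\in\F$. To bound the contribution of the index $i$, condition on $S=T\setminus\{i\}$. If $S\cup\{i\}\notin\F$, the contribution is zero. Two cases remain.

Suppose that $S\in\F$, which has probability at most $\mu(q)$. Write $E_i=FF^T$ with $F\in\R^{M\times r_i}$, and put $\gamma=F^TB_SF\succeq0$. The Woodbury identity gives $F^TB_{S\cup\{i\}}F=\gamma(I+\gamma)^{-1}$. The conditional contribution is therefore
\[
\tr\big[q(1-a)\gamma(I+\gamma)^{-1}-(1-q)a\gamma\big]\le r_i\beta,
\qquad \beta:=\Big(\sqrt{q(1-a)}-\sqrt{(1-q)a}\Big)^2 .
\]
Here we applied, to each eigenvalue $t\ge0$ of $\gamma$, the inequality
\[
\frac{ut}{1+t}-vt=u+v-\frac u{1+t}-v(1+t)\le(\sqrt u-\sqrt v)^2\qquad(u,v\ge0).
\]

Suppose instead that $i$ is pivotal, meaning that $S\notin\F$ and $S\cup\{i\}\in\F$. Since $E_i\preceq E_{S\cup\{i\}}$, inequality~\eqref{eq:resolvent} gives $\tr(B_{S\cup\{i\}}E_i)\le r_i/\eta$. The conditional contribution is at most $qR/\eta$.

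By Russo's formula~\cite{Russo}, $\sum_i\Pr(i\text{ is pivotal})=\mu'(q)$. Summing over $i$, we obtain
\[
M\mu(q)\le N\beta\mu(q)+\frac R\eta\,q\mu'(q).
\]
By hypothesis $\mu(1/2)\ge1/2$, and so
\[
\int_{1/2}^{(1+\eta)/2}\frac{\mu'(q)}{\mu(q)}\,dq\le\log2\le\frac{\log(1+\eta)}\eta=\int_{1/2}^{(1+\eta)/2}\frac{dq}{\eta q}.
\]
Thus $q\mu'(q)\le\mu(q)/\eta$ for some $q=(1+s)/2$ with $0\le s\le\eta$. For this $q$,
\[
\frac{2M}N\le2\beta+\frac{2R}{N\eta^2}=2\beta+\eta.
\]
Finally, $1-s^2\ge1-\eta$ and $a(1-a)\ge(1-\eta)\alpha(1-\alpha)$, whence
\[
2\beta=1+s(1-2a)-2\sqrt{(1-s^2)a(1-a)}\le1+2\eta-2\sqrt{\alpha(1-\alpha)}.
\]
The proposition follows because $3\eta\le4(R/N)^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
For $1\le i\le n$, let $\Pi_i\in\A$ keep the $i$-th row of a signal and set the others to zero. Let $E_i$ be its compression to $\M$. Then $\sum_iE_i=I$, and $\rank E_i\le r_i:=R_\ell$ when the row belongs to block $\ell$. By Lemma~\ref{lem:spread}, the smallest eigenvalues of $E_T$ and $E_{T^c}=I-E_T$ add up to at least $1-\rho$. One of them is therefore at least $\alpha=(1-\rho)/2$. If $\rho<1$, Proposition~\ref{prop:half} yields
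\begin{equation}\label{eq:rho}
\sqrt{1-\rho^2}\le\big(1-2M/N+4(R/N)^{1/3}\big)_+ ,
\end{equation}
and this is trivial if $\rho=1$. Lemma~\ref{lem:pairs} now gives the bound on $C_1$.

Assume $M>D$, and choose $A\in\M$ of maximal rank. The linear map $B\mapsto BA^T$ takes values in $\A$, so there is a nonzero $B\in\M$ with $BA^T=0$. For $X_t=A+tB$ we have $X_tX_t^T=AA^T+t^2BB^T$. By maximality, the column space of $B$ lies in that of $A$. Taking inverses on the latter space and writing $U=(AA^T)^{-1/2}A$, we get
\[
|X_t|=X_t^T(X_tX_t^T)^{-1/2}X_t=|A|+t(U^TB+B^TU)+O(t^2).
\]
Since $UU^TB=B$ and $BU^T=0$, we have $\norm{U^TB+B^TU}=\sqrt2\norm B$. Also $d_\sigma(X_t,A)=t\norm B$ for small $t>0$. Hence $C_2\ge\sqrt2$, and~\eqref{eq:derksen} gives equality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}
We prove both parts with $\lambda$ in place of $C_1$, which suffices by Lemma~\ref{lem:pairs}.

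For $a\in\A$, let $\tau(a)=\sum_\ell(R_\ell/N)\tr a_\ell$ be its normalized trace as an operator on $V$. Let $\A_2=\prod_\ell\R^{2N_\ell\times2N_\ell}$, viewed as the algebra of $2\times2$ matrices $Q=(Q_{jk})$ over $\A$. It acts on $V\oplus V=\R^2\otimes V$ and contains $\R^{2\times2}$ as the matrices with scalar entries. Put
\[
\T(Q)=\big(\tau(Q_{jk})\big)_{j,k}\in\R^{2\times2},\qquad\tau_2(Q)=\tr\T(Q).
\]
The map $\T$ is the normalized partial trace over $V$. It preserves positivity, and $\T(bQb')=b\T(Q)b'$ for $b,b'\in\R^{2\times2}$.

For a pair $Z=(X,Y)$, let $Z_\ell$ be $X_\ell$ stacked above $Y_\ell$. Define $\Gamma\in\A_2$ and $\nu\ge0$ by
\[
\Gamma_\ell=\frac N{R_\ell}Z_\ell Z_\ell^T,\qquad
\nu=\tau_2(\Gamma^{1/2})=\sum_\ell\sqrt{R_\ell/N}\,\norm{Z_\ell}_* .
\]
Then $\ip Z{QZ}=\tau_2(Q\Gamma)$. For an orthonormal pair, $\tau_2(\Gamma)=\tau_2(I)=2$, so $\nu\le2$.

\begin{lemma}\label{lem:nuclear}
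Every orthonormal pair satisfies $\dist(X,\A Y)\ge\nu^2/2-1$.
\end{lemma}

\begin{proof}
Choose contractions $O_\ell$ with $\ip{O_\ell}{Z_\ell}=\norm{Z_\ell}_*$. Let $(U,U')\in V\oplus V$ have stacked blocks $\sqrt{R_\ell/N}\,O_\ell$, so that $\nu=\ip UX+\ip{U'}Y$. The block $U_\ell$ has $N_\ell$ rows, and the $\ell$-th block of $P_Y$ has rank at most $N_\ell$. Therefore
\[
\norm U^2\le1,\qquad\norm{UP_Y}^2+\norm{U'P_Y}^2\le1 .
\]
Put $t=\norm{UP_Y}$ and $s=\norm{X(I-P_Y)}$. Split $X$ along $P_Y$ and use $Y=YP_Y$. Two applications of Cauchy--Schwarz give
\[
\nu\le t\sqrt{1-s^2}+\sqrt{1-t^2}\,(s+1)\le\sqrt{2+2s}.\qedhere
\]
\end{proof}

The probabilistic input for part (i) is the next lemma. We first use it and then prove it.

\begin{lemma}\label{lem:free}
Assume the hypotheses of Theorem~\ref{thm:random}(i), and that $\kappa_0:=1-M/N-5\eta$ is positive. With probability at least $1-e^{-c_0\eta^2N}$, we have $\ip Z{QZ}\ge\kappa_0\norm Z^2$ for all $Z\in\M\oplus\M$ and all symmetric $Q\in\A_2$ satisfying
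\begin{equation}\label{eq:Q}
0\prec Q\preceq(4/\eta)I,\qquad\T(Q^{-1})=I_2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:random}(i)]
If $\kappa_0\le0$, the claimed bound is negative. Otherwise, work on the event of Lemma~\ref{lem:free}, and let $Z$ be an orthonormal pair in $\M$. Put $B=\Gamma^{1/2}+\eta I$ and $b=\T(B)\succ0$. Then $\tr b=\nu+2\eta\le4$, so $Q=b^{1/2}B^{-1}b^{1/2}$ satisfies~\eqref{eq:Q}. Applying the lemma to $b^{-1/2}Z\in\M\oplus\M$ gives
\[
\nu\ge\tau_2(B^{-1}\Gamma)=\ip Z{B^{-1}Z}\ge\kappa_0\norm{b^{-1/2}Z}^2=\kappa_0\tr(b^{-1})\ge\frac{4\kappa_0}{\nu+2\eta}.
\]
As $\nu\le2$, we get $\nu^2\ge4\kappa_0-4\eta$. Lemma~\ref{lem:nuclear} gives $\lambda\ge1-2M/N-12\eta$.
\end{proof}

We use the following form of~\cite[Theorem 2.1]{BBvH}, in which the parameter $\sigma_*$ of that paper has been bounded by $v$.

\begin{theorem}[\cite{BBvH}]\label{thm:bbvh}
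Let $A_0,\dots,A_k$ be self-adjoint $d\times d$ matrices, $d\ge2$. Let $g_1,\dots,g_k$ be independent standard real Gaussians, and let $s_1,\dots,s_k$ be a free standard semicircular family. Put
\[
W=A_0+\sum_{i\ge1}g_iA_i,\qquad W_\free=A_0\otimes1+\sum_{i\ge1}A_i\otimes s_i,
\]
and let $\sigma^2=\norm{\sum_{i\ge1}A_i^2}_\op$ and $v^2=\sup_{\norm B\le1}\sum_{i\ge1}|\tr(A_iB)|^2$. For $t\ge0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $W$ lies within $C(\sqrt{v\sigma}\log^{3/4}d+vt)$ of the spectrum of $W_\free$. Here $C$ is an absolute constant.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
Let $m=N-M$, and realize $\M$ as the kernel of an $m\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. Let $\Phi$ be the tensor product of $I_2$ with this matrix, so that $\ker\Phi=\M\oplus\M$. For $Q$ as in~\eqref{eq:Q} and $0\le\kappa\le\kappa_0$, consider
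\[
W(Q,\kappa)=\begin{pmatrix}Q-\kappa I&\Phi^T\\ \Phi&-2\eta I\end{pmatrix}.
\]

We first show that the free model has no spectrum in $[-\eta,\eta]$. We use the standard realization $s_{ij}=l_{ij}+l_{ij}^*$ by creation operators on full Fock space, as in~\cite{Lehner}. These satisfy $l_{ij}^*l_{i'j'}=\delta_{ii'}\delta_{jj'}1$. Then $\Phi_\free=\Lambda+\Lambda'$, where
\[
\Lambda=\frac1{\sqrt N}\sum_{i\le m,\,j\le N}I_2\otimes e_ie_j^T\otimes l_{ij},\qquad
\Lambda'=\frac1{\sqrt N}\sum_{i\le m,\,j\le N}I_2\otimes e_ie_j^T\otimes l_{ij}^* .
\]
Writing $Q$ also for $Q\otimes1$, the relations give
\[
\Lambda^*\Lambda=\frac mN I,\qquad\Lambda'Q^{-1}(\Lambda')^*=\T(Q^{-1})\otimes I_m\otimes1=I .
\]
Hence $\norm{\Lambda'z}\le\norm{Q^{1/2}z}$ for every vector $z$. For each $u>0$, it follows that
\[
\frac mN\norm z^2\le\big(\norm{Q^{1/2}z}+\norm{\Phi_\free z}\big)^2
\le(1+u)\big(\norm{Q^{1/2}z}^2+u^{-1}\norm{\Phi_\free z}^2\big).
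\]
For $|x|\le\eta$, the lower right block of $W_\free-xI$ is $-uI$ with $u=2\eta+x\in[\eta,3\eta]$. Its Schur complement is
\[
Q+u^{-1}\Phi_\free^*\Phi_\free-(\kappa+x)I\succeq\Big(\frac mN-3\eta-\kappa_0-\eta\Big)I=\eta I .
\]
So $W_\free-xI$ is invertible, as claimed.

The coefficient matrices of the Gaussian variables in $W(Q,\kappa)$ are mutually orthogonal and have squared Frobenius norm $4/N$. Their squares sum to the block diagonal matrix with blocks $(m/N)I$ and $I$. Thus $v=2/\sqrt N$, $\sigma=1$ and $d\le4N$. Apply Theorem~\ref{thm:bbvh} with $t=\eta\sqrt N/(8C)$. If $C_0$ is large enough, a fixed $W(Q,\kappa)$ has no eigenvalue in $[-\eta/2,\eta/2]$, except with probability $e^{-\eta^2N/(64C^2)}$.

The matrices $Q-\kappa I$ lie in an operator norm ball of radius $4/\eta$ in a space of dimension at most $4D$. The set they form contains an $\eta/4$-net of size at most $(1+32/\eta^2)^{4D}\le\eta^{-32D}$. For $C_0$ large enough, a union bound shows that, with probability at least $1-e^{-c_0\eta^2N}$, all the matrices $W(Q,\kappa)$ are invertible.

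On this event, taking Schur complements shows that $Q+\Phi^T\Phi/(2\eta)$ has no eigenvalue in $[0,\kappa_0]$. This matrix is positive definite, so all its eigenvalues exceed $\kappa_0$. Restricting its quadratic form to $\ker\Phi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}(ii)]
Let $t^2=(M+D)/N$. By increasing $C_0$, we may assume that $t$ is smaller than any given absolute constant. Realize $\M$ as the range of an $N\times M$ matrix $\Psi$ with independent $\mathcal N(0,1/N)$ entries. The set
\[
\mathcal B=\{a\in\A:\norm a_\op\le1,\ \tau(a^Ta)\le t^2\}
\]
is the unit ball of a norm on $\A$. For $a\in\mathcal B$ and unit vectors $u,v\in\R^M$, consider
\[
f(u,v,a)=\ip{\Psi u}{(a-\tau(a)I)\Psi v}.
\]
This is a centered quadratic form in standard Gaussians. Its matrix has Frobenius norm at most $t/\sqrt N$ and operator norm at most $2/N$. The Hanson--Wright inequality~\cite[Theorem 6.2.1]{Vershynin} bounds the two-sided tail at level $x$ of such a form, with matrix $A$, by $2\exp(-c\min\{x^2/\norm A^2,x/\norm A_\op\})$. Thus
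\[
\Pr\big(|f(u,v,a)|>wt^2\big)\le2e^{-cw(M+D)/2}\qquad(w\ge1).
\]
Since $f$ is trilinear, the supremum of $|f|$ is at most four times its maximum on a product of $1/4$-nets, with at most $9^{2M+D}$ points in all. We also use the standard bound $\Pr(s_{\min}(\Psi)<1-\sqrt{M/N}-x)\le e^{-Nx^2/2}$ for the least singular value~\cite[Theorem II.13]{DS}, with $x=2t$. Together these show that, with probability at least $1-e^{-(M+D)}$,
\begin{equation}\label{eq:HW}
|\ip X{aY}-\tau(a)\ip XY|\le C't^2\norm X\norm Y\qquad(X,Y\in\M,\ a\in\mathcal B),
\end{equation}
where $C'\ge1$ is absolute.

For an orthonormal pair $Z$ in $\M$, put
\[
S=\tau_2\big((\Gamma^{1/2}-I)^2\big)=4-2\nu,\qquad Q=(\Gamma^{1/2}-I)(\Gamma^{1/2}+I)^{-1}.
\]
Then $\norm Q_\op\le1$ and $\tau_2(Q^2)\le S$. So the four entries of $Q/\max\{1,\sqrt S/t\}$ belong to $\mathcal B$, and~\eqref{eq:HW} gives
\[
S=\tau_2(Q(\Gamma-I))=\ip Z{QZ}-\tau_2(Q)\le4C't^2\max\{1,\sqrt S/t\}.
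\]
Therefore $S\le(4C't)^2$. Since $\nu^2/2-1\ge2\nu-3=1-S$, Lemma~\ref{lem:nuclear} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
By~\eqref{eq:rho}, $\sqrt{1-\rho^2}\le1-2\delta+o(1)$ uniformly over all priors. Since $N\to\infty$ and $D/N\to0$, we can let $\eta\to0$ slowly enough that the hypothesis of Theorem~\ref{thm:random}(i) holds. Its proof gives $\lambda\ge1-2\delta-o(1)$ for a random prior, with probability tending to one. Now apply Lemma~\ref{lem:pairs} and the identity
\[
1-\sqrt{1-(1-2\delta)^2}=(\sqrt{1-\delta}-\sqrt\delta)^2.
\]
Eventually $M>D$, so every prior has $C_2=\sqrt2$.
\end{proof}

\section{Single-particle cryo-electron microscopy}\label{sec:cryo}

\subsection{Mathematical model}
We use the model of~\cite{BDES,ABDE}. A molecule is sampled on $R$ spherical shells and expanded in spherical harmonics of degrees $\ell=0,\dots,L$, where $L\ge1$ and $R\ge2L+1$. The block $X_\ell$ has size $(2\ell+1)\times R$. For uniformly distributed orientations, the second moment of the images yields the Gram matrices of these blocks~\cite{Kam,BE}. With $J=L+1$ and $\theta=J/R\le1$, we have
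\[
n=J^2,\qquad N=RJ^2,\qquad D\le2J^3=2\theta N .
\]

\subsection{Implications for cryo-EM}
If $L\to\infty$ and $R/L\to\infty$, Corollary~\ref{cor:optimal} gives the exact optimal constants. The next theorem covers all $R\ge2L+1$, up to absolute factors. We write $f\asymp g$ when $f/g$ lies between two positive absolute constants.

\begin{theorem}[cryo-EM]\label{thm:cryo}
In the model above, let $2R\le M\le N/2$ and $\delta=M/N$. Then
\[
\inf_{\dim\M=M}\big(1-C_1(\M)\big)\asymp\delta+\sqrt{\delta\theta},
\]
whereas a random subspace satisfies $\E\big(1-C_1(\M)\big)\asymp\delta+\theta$.
\end{theorem}

Since $\delta/\theta=M/J^3$, random priors have the optimal order exactly when $M\gtrsim L^3$, which is the order of $\dim H$. Below that dimension, the proof shows that it is better to use only about $\sqrt{M/L}$ harmonics of each degree. Taking $R=2L+1\to\infty$ and a small fixed $\delta$ shows that Corollary~\ref{cor:optimal} fails without $D/N\to0$. Example~\ref{ex:row}, or a subspace of it, shows that it fails without $R/N\to0$.

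The lower bound comes from two competing estimates. Concentrating the energy of the prior in few rows causes instability, and so does spreading it over many rows.

\begin{lemma}\label{lem:tradeoff}
Let $M\ge2R$ and $\varepsilon=1-C_1(\M)^2$. Put $\Sigma=\E XX^T$, with $X$ uniform on the unit sphere of $\M$, and $s=\tr\Sigma^2$. Then
\[
\varepsilon\ge\frac{Ms}{2R},\qquad\text{and, if }\varepsilon\le\frac1{16},\qquad\varepsilon+\frac1M\ge\frac1{64\,sJR}.
\]
\end{lemma}

\begin{proof}
Replacing $\M$ by $h\M$ for some $h\in H$, we may assume that $\Sigma$ is diagonal. With $E_i$ as in the proof of Theorem~\ref{thm:universal}, we have $\Sigma_{ii}=\tr(E_i)/M$. For any signs $\xi_i$, Lemma~\ref{lem:spread} puts the spectrum of $\sum_i\xi_iE_i$ in an interval of length $2\rho$. The variance of its eigenvalues is thus at most $\rho^2\le\varepsilon$. Average over the signs, and use $\tr(E_i^2)\ge(\tr E_i)^2/R$, to get
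\[
\varepsilon\ge\sum_i\Big(\frac{\tr(E_i^2)}M-\Sigma_{ii}^2\Big)\ge\Big(\frac MR-1\Big)s\ge\frac{Ms}{2R}.
\]

Now assume $\varepsilon\le1/16$, so that $\rho\le1/4$. For a unit vector $X\in\M$, let $\Pi\in\A$ be the spectral projection of $XX^T$ for the eigenvalues above $16s$. Its rank is at most $1/(16s)$, so $\tr(\Pi\Sigma)\le\norm\Pi\norm\Sigma\le1/4$. The number $\tr(\Pi\Sigma)$ is the mean eigenvalue of the compression of $\Pi$ to $\M$. Lemma~\ref{lem:spread} therefore gives $\ip X{\Pi X}\le1/2$. Thus the singular values of $X$ that are at most $4\sqrt s$ carry at least half of $\norm X^2$, and $\tr|X|\ge1/(8\sqrt s)$.

Let $X^{(1)},\dots,X^{(M)}$ be an orthonormal basis of $\M$, and let $\bar x$ be the average of the $JR\times JR$ matrices $|X^{(j)}|$. By Cauchy--Schwarz and~\eqref{eq:affinity},
\[
\frac1{64\,sJR}\le\frac{(\tr\bar x)^2}{JR}\le\norm{\bar x}^2\le\frac1M+\varepsilon.\qedhere
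\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cryo}]
Since $0\le C_1\le1$, we have $\varepsilon/2\le1-C_1\le\varepsilon$.

\emph{Every prior.} As $\tr\Sigma=1$, we have $s\ge1/n$, and Lemma~\ref{lem:tradeoff} gives $\varepsilon\ge\delta/2$. Put $b=\sqrt{\delta\theta}=\sqrt{M/J}/R$. Then $1/M\le b\le1$, because $M^3\ge R^2J$. If $\varepsilon\le1/16$, multiplying the two estimates of the lemma gives $\varepsilon(\varepsilon+b)\ge b^2/128$. Hence $\varepsilon\ge b/129$, which also holds if $\varepsilon>1/16$. This proves the lower bound on the infimum.

\emph{Random priors.} We have just seen that $1/M\le129\varepsilon$. The lemma therefore gives
\[
\varepsilon\ge\min\Big\{\frac1{16},\frac1{8320\,sJR}\Big\}.
\]
A uniform unit vector $X$ of a random subspace is uniform on the sphere of $V$. By Jensen's inequality and the fourth moments of that sphere,
\[
\E s\le\E\tr\big((XX^T)^2\big)=\sum_\ell\frac{N_\ell R(N_\ell+R+1)}{N(N+2)}\le\frac3{J^2}.
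\]
So $1/(sJR)\ge\theta/6$ with probability at least $1/2$. Together with $\varepsilon\ge\delta/2$, this gives $\E\varepsilon\gtrsim\delta+\theta$. Conversely, Theorem~\ref{thm:random}(ii) gives
\[
\E(1-C_1)\le C_0(\delta+2\theta)+e^{-(M+D)},
\]
and $e^{-(M+D)}\le1/(MD)\le1/N\le\delta$.

\emph{A prior of optimal order.} If $\delta\ge\theta$, a random prior has the required order. Otherwise $M<J^3$, so $k=\lceil\sqrt{M/J}\,\rceil\le J$. Let $V'\subset V$ consist of the signals in which only the first $\min\{2\ell+1,k\}$ rows of block $\ell$ may be nonzero. Since $\min\{2\ell+1,k\}\ge k(\ell+1)/J$, the parameters of $V'$ satisfy
\[
N'\ge\frac{Rk(J+1)}2\ge kJ^2\ge M,\qquad\frac{D'}{N'}\le\frac kR .
\]
Deleting zero rows changes neither $|X|$ nor $d_\sigma$. Theorem~\ref{thm:random}(ii), applied in $V'$, therefore provides an $M$-dimensional prior with
\[
1-C_1\le C_0\Big(\frac{2M}{RkJ}+\frac kR\Big)\le4C_0\sqrt{\delta\theta}.\qedhere
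\]
\end{proof}

\section{Outlook}\label{sec:outlook}
Our results leave three questions open.

\begin{itemize}
\item \textbf{The threshold when $K$ is well below $N$.} For $R=2L+1$ one has $K\approx2N/3$, and the leading term in Theorem~\ref{thm:universal} vanishes at $N/2$ rather than at $K/2$. We do not know whether every linear prior must become ill conditioned as $L\to\infty$ and $M/K\to1/2$.

\item \textbf{The error term.} Example~\ref{ex:row} shows that Theorem~\ref{thm:universal} needs a correction depending on $R/N$. We do not know whether the exponent $1/3$ is the best possible.

\item \textbf{Nonlinear priors.} Our bound for sparse signals uses a single support. The large number of supports may force a smaller constant in every basis. The optimal constants for sparse and ReLU priors remain to be found.
\end{itemize}

\end{document}
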